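# A Short Proof of the General Lower Bound on the Query Complexity of Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a learner must identify a concept by means of equivalence queries and arbitrary further queries with at most $k$ answers each. Klasner and Simon bounded the number of queries from below in terms of the capacity function of the concept class. We give a short, self-contained proof of their theorem in full generality. It is a direct induction, showing that the number of traces on $m$ instances is at most $k^s\Phi_t(m)$ for some $s,t$ whose sum is at most the query complexity. Here $\Phi_t(m)$ is the size of a Hamming ball of radius $t$. A query with $k$ answers increments $s$, and one double count shows that an equivalence query increments $t$. The monotonicity analysis and the reordering argument of the original proof are not needed.

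**Key words:** Exact learning; Equivalence queries; Lower bounds; Capacity function; Double counting.

# 1 Introduction

## 1.1 Queries, Version Spaces and Query Complexity

We work in Angluin's model of exact learning [1], with the notation of Klasner and Simon [3]. Fix a domain $X$ of size $n$, a nonempty *concept class* $\mathcal{C}\subseteq 2^X$, and an integer $k\ge 2$. A learner asks queries about an unknown target $C\in\mathcal{C}$. The concepts that agree with all answers given so far form the *version space* $\mathcal{V}$. An answer $A$ to a query $Q$ reduces it to $\mathcal{V}[Q,A]$, the set of those concepts in $\mathcal{V}$ for which $A$ is a correct answer. We call $A$ *possible* if this set is nonempty. Two kinds of queries occur.

**Equivalence Query (EQ)** The learner names any set $M\subseteq X$. It is told that $M=C$, or it is given a *counterexample* $x$ from the symmetric difference $C\Delta M$. In the second case, $\mathcal{V}[Q,x]=\{C'\in\mathcal{V}\mid x\in C'\Delta M\}$.

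**$k$-ary Query** This is any query with at most $k$ possible answers. Every concept has a correct answer, so the sets $\mathcal{V}[Q,A]$ cover $\mathcal{V}$. They may overlap.

A collection $\mathcal{Q}$ of query types is *$k$-ary* if all its queries are of these two kinds. The *query complexity* $R_{\mathcal{Q}}(\mathcal{V})$ of a nonempty $\mathcal{V}\subseteq\mathcal{C}$ is the worst-case number of queries with which an optimal learner reduces $\mathcal{V}$ to one concept. It is $0$ exactly when $|\mathcal{V}|=1$. If it is positive and finite, the first query $Q$ of an optimal learner satisfies

$$R_{\mathcal{Q}}(\mathcal{V}[Q,A])\le R_{\mathcal{Q}}(\mathcal{V})-1\quad\text{for every possible answer }A. \tag{1}$$

We write $R_k(\mathcal{C})$ for the minimum of $R_{\mathcal{Q}}(\mathcal{C})$ over all $k$-ary collections. It is finite, since EQs alone suffice to identify the target.

## 1.2 Combinatorial Measures

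The family of *traces* of $\mathcal{V}$ on $Y\subseteq X$ and the *capacity function* of $\mathcal{C}$ are

$$\mathcal{V}\sqcap Y=\{C\cap Y\mid C\in\mathcal{V}\}\qquad\text{and}\qquad \Phi_{\mathcal{C}}(m)=\max_{|Y|=m}|\mathcal{C}\sqcap Y|.$$

The *VC-dimension* $d(\mathcal{C})$ is the largest $m$ with $\Phi_{\mathcal{C}}(m)=2^m$. For an integer $t\ge 0$, put

$$\Phi_t(m)=\sum_{i=0}^{t}\binom{m}{i}.$$

One calls $\mathcal{C}$ a *maximum class* if $\Phi_{\mathcal{C}}(m)=\Phi_{d(\mathcal{C})}(m)$ for all $0\le m\le n$.

## 1.3 The New Proof and Related Work

Maass and Turán [4] obtained lower bounds in terms of the VC-dimension from an adversary who keeps the version space large. Auer and Long [2] proved $R_2(\mathcal{C})\ge\log_2(4/3)\cdot d(\mathcal{C})$ by simulating binary queries with additional EQs. The main theorem of Klasner and Simon [3, Theorem 2.10] sharpens this bound and extends it to all $k$:

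$$R_k(\mathcal{C})\ge\max_{0\le m\le n}\Bigl(\log_k\Phi_{\mathcal{C}}(m)+\min_{0\le t\le m}\bigl(t-\log_k\Phi_t(m)\bigr)\Bigr). \tag{2}$$

Theirs is the only earlier proof of (2) known to us. It follows the learning process forwards and has four steps.

1. A double count gives a lower bound $F_m(w)$ on the fraction of $w$ traces that the adversary can retain after an EQ. The function $F_m$ is piecewise rational [3, Lemma 2.1 and Corollary 2.5].
2. This function is shown to be increasing, by way of three auxiliary claims [3, Lemma 2.6 and Claims 2.7–2.9].
3. The learning process is compared with recursively defined auxiliary sequences. Monotonicity is used to move all factors belonging to EQs to the end of a product.
4. Iterating the bound of Step 1 over these final factors gives $\Phi_{\mathcal{C}}(m)\le k^s\Phi_t(m)$, where $t$ counts the EQs and $s$ the other queries [3, Inequality (9)].

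We take the inequality of Step 4 as an induction hypothesis. The observation that makes this work is that the double count tolerates an arbitrary factor $\lambda\ge 1$ in both its hypothesis and its conclusion. The factor $k^s$ therefore passes through an EQ unchanged, wherever that EQ occurs. This removes the function $F_m$ and all of Steps 2 and 3. No estimate of binomial coefficients is required.

The greedy choice of answers comes from [4] and [3]. The idea of counting disagreements and comparing with a Hamming ball comes from the proof of [3, Lemma 2.1]. Our contribution is the scaled form of that count, with its direct proof, and the resulting induction. We use no result of these papers.

Section 2 proves (2). Section 3 recovers the explicit bounds on $R_k$ from [3] without the breakpoint analysis carried out there.

# 2 The General Lower Bound

Subsection 2.1 contains the counting lemma for equivalence queries. Subsection 2.2 contains the induction and the theorem.

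## 2.1 Analysis of an Equivalence Query

Let $Y$ be a set of size $m$, and fix $H\subseteq Y$. For $\mathcal{W}\subseteq 2^Y$ and $y\in Y$, write

$$\mathcal{W}_y=\{S\in\mathcal{W}\mid y\in S\Delta H\}.$$

These are the sets that survive when $y$ is returned as a counterexample to $H$.

**Lemma 2.1** *Let $1\le t\le m$ be an integer and let $\lambda\ge 1$. If $|\mathcal{W}_y|\le\lambda\,\Phi_{t-1}(m-1)$ for all $y\in Y$, then $|\mathcal{W}|\le\lambda\,\Phi_t(m)$.*

**Proof** Give each $S\subseteq Y$ the weight $t-|S\Delta H|$. Since $S\in\mathcal{W}$ lies in exactly $|S\Delta H|$ of the families $\mathcal{W}_y$, the total weight of any family $\mathcal{W}$ is

$$g(\mathcal{W})=t\,|\mathcal{W}|-\sum_{y\in Y}|\mathcal{W}_y|.$$

The sets of nonnegative weight form the ball $\mathcal{B}=\{S\subseteq Y\mid |S\Delta H|\le t\}$. Hence $g(\mathcal{W})\le g(\mathcal{B})$ and $g(\mathcal{B})\ge 0$. Moreover, $|\mathcal{B}|=\Phi_t(m)$ and $|\mathcal{B}_y|=\Phi_{t-1}(m-1)$ for every $y$. Therefore

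$$t\,|\mathcal{W}|-\lambda m\,\Phi_{t-1}(m-1)\;\le\;g(\mathcal{W})\;\le\;\lambda\,g(\mathcal{B})\;=\;\lambda t\,\Phi_t(m)-\lambda m\,\Phi_{t-1}(m-1).$$

Cancel the common term and divide by $t$. •

## 2.2 Derivation of the Bound

**Lemma 2.2** *Let $\mathcal{Q}$ be a $k$-ary collection, let $\mathcal{V}\subseteq\mathcal{C}$ be nonempty with $q=R_{\mathcal{Q}}(\mathcal{V})<\infty$, and let $Y\subseteq X$ have size $m$. Then there are integers $s\ge 0$ and $0\le t\le m$ such that*

$$s+t\le q\qquad\text{and}\qquad|\mathcal{V}\sqcap Y|\le k^s\,\Phi_t(m).$$

**Proof** We use induction on $q$, for all $\mathcal{V}$ and $Y$ at once. Put $\mathcal{W}=\mathcal{V}\sqcap Y$. If $|\mathcal{W}|=1$, take $s=t=0$. This covers $q=0$ and also $m=0$. Otherwise, let $Q$ be the first query of an optimal learner. By (1), the induction hypothesis applies after every possible answer.

**Case 1** $Q$ is a $k$-ary query.

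The at most $k$ families $\mathcal{V}[Q,A]\sqcap Y$ cover $\mathcal{W}$. Apply the induction hypothesis to the largest of them. It gives $s'\ge 0$ and $0\le t\le m$ with $s'+t\le q-1$ and $|\mathcal{W}|/k\le k^{s'}\Phi_t(m)$. Take $s=s'+1$.

**Case 2** $Q$ is an EQ with hypothesis $M$.

Put $H=M\cap Y$ and choose $y\in Y$ with $|\mathcal{W}_y|$ largest. As $|\mathcal{W}|\ge 2$, some member of $\mathcal{W}$ differs from $H$. So $\mathcal{W}_y=\mathcal{V}[Q,y]\sqcap Y$ is nonempty, and $y$ is a possible answer. The members of $\mathcal{W}_y$ all agree at $y$, so they remain distinct on $Y\setminus\{y\}$. The induction hypothesis for $\mathcal{V}[Q,y]$ and $Y\setminus\{y\}$ thus gives $s\ge 0$ and $0\le t'\le m-1$ with

$$s+t'\le q-1\qquad\text{and}\qquad|\mathcal{W}_y|\le k^s\,\Phi_{t'}(m-1).$$

By the choice of $y$, Lemma 2.1 applies with $t=t'+1$ and $\lambda=k^s$. It yields $|\mathcal{W}|\le k^s\Phi_t(m)$. •

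**Theorem 2.3 (Klasner and Simon [3])** *For every $k\ge 2$ and every nonempty concept class $\mathcal{C}$ over a domain of size $n$,*

$$R_k(\mathcal{C})\ge\max_{0\le m\le n}\Bigl(\log_k\Phi_{\mathcal{C}}(m)+\min_{0\le t\le m}\bigl(t-\log_k\Phi_t(m)\bigr)\Bigr).$$

**Proof** Fix $0\le m\le n$. Apply Lemma 2.2 to $\mathcal{V}=\mathcal{C}$, a collection $\mathcal{Q}$ attaining $R_k(\mathcal{C})$, and a set $Y$ attaining $\Phi_{\mathcal{C}}(m)$. We obtain $s\ge 0$ and $0\le t\le m$ with

$$s+t\le R_k(\mathcal{C})\qquad\text{and}\qquad\Phi_{\mathcal{C}}(m)\le k^s\,\Phi_t(m). \tag{3}$$

Hence $R_k(\mathcal{C})\ge s+t\ge\log_k\Phi_{\mathcal{C}}(m)+t-\log_k\Phi_t(m)$. •

# 3 Implications

In [3], explicit bounds on $R_k$ are obtained by studying the *breakpoint*, the value of $t$ that attains the minimum in (2). They can also be read off from (3). The first corollary gives the closed-form bounds of [3, Theorem 3.1 and Corollary 3.2]. It needs neither Stirling's formula nor the assumptions $m\ge 2k-1$ and $d(\mathcal{C})\ge 2k-1$ made there.

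**Corollary 3.1** *For all $0\le m\le n$,*

$$R_k(\mathcal{C})\ge\log_k\Phi_{\mathcal{C}}(m)-m\log_k\frac{k+1}{k}.$$

*In particular, $R_k(\mathcal{C})\ge d(\mathcal{C})\cdot\log_k\frac{2k}{k+1}$.*

**Proof** By the binomial theorem,

$$\Phi_t(m)\le\sum_{i=0}^{m}\binom{m}{i}k^{t-i}=k^t\Bigl(\frac{k+1}{k}\Bigr)^m.$$

Insert this into (3) and take logarithms. For the second statement, set $m=d(\mathcal{C})$. •

For $k=2$, the second statement is the bound of Auer and Long [2]. The next corollary is [3, Corollary 3.4].

**Corollary 3.2** *If $\mathcal{C}$ is a maximum class of VC-dimension $d$ and $n\ge(k+1)d$, then $R_k(\mathcal{C})\ge d$.*

**Proof** For $0\le i<d$, we have $\binom{n}{i+1}=\frac{n-i}{i+1}\binom{n}{i}\ge k\binom{n}{i}$. Summing over $i\le j$ gives $\Phi_{j+1}(n)\ge k\,\Phi_j(n)$ for $0\le j<d$. Take $s,t$ from (3) with $m=n$. If $s+t<d$, then

$$\Phi_d(n)=\Phi_{\mathcal{C}}(n)\le k^s\,\Phi_t(n)<k^{d-t}\,\Phi_t(n)\le\Phi_d(n),$$

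which is impossible. So $R_k(\mathcal{C})\ge s+t\ge d$. •
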